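# The Price of Automatic Task Selection in Finite Multi-Task Optimization with a Common Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Bayesian optimization saves evaluations by running one task per query, and it relies on a task kernel to decide which task to run. This paper determines how much is lost when the relation between the tasks is unknown. The goal is to find the unique common maximizer of $M$ tasks over $K$ designs, under Gaussian noise of known variance. Every task belongs to a known linear space of dimension $D$, where $D=K$ means that the designs are unstructured.

The benchmark $N^*$ is the budget of the best algorithm that is told the entire objective in advance, but must succeed after suboptimal designs are deleted, all tasks are replicated equally, and designs and tasks are relabeled. When the optimal values are known and normalized to zero, a single algorithm that uses no task kernel matches $N^*$ on every problem, up to polylogarithmic factors. When the optimal values are unknown, and the benchmark must also tolerate a constant shift of each task, the algorithm needs $\sqrt D\,N^*$ evaluations up to polylogarithmic factors. No algorithm can improve the factor $\sqrt D$ in the worst case. Without a common maximizer, the ratio is unbounded even for two designs.

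**Keywords:** Automatic Task Selection; Common Maximizer; Instance Optimality; Simulator Calibration.

## 1 Introduction

In simulator calibration, one set of material properties has to reproduce the experiments made under several operating conditions. Each condition defines a task, and the true properties are optimal for all tasks. A wrong candidate may look perfect under most conditions and fail under only one. The cost of calibration therefore depends heavily on which condition is simulated for each candidate.

Multi-task Bayesian optimization (Swersky et al., 2013) models the tasks jointly through a task kernel. Shen et al. (2023) studied the case of a common maximizer and proposed MT-GPUCB, which first chooses a design by summing upper confidence bounds and then evaluates the task with the largest posterior variance. They proved that this rule has no regret. Their stated goal, however, is to find the common maximizer with as few evaluations as possible, and they identify the construction of the task kernel as the key remaining step.

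This raises a basic question. The tasks may be low-rank, clustered, sparse, or related in a way that no kernel expresses. How many evaluations could be saved by knowing the relation exactly, and how much of that saving is available to an algorithm that knows nothing about it?

The objective of this work is to answer the question for every finite problem with a unique common maximizer, Gaussian noise, and a known $D$-dimensional linear model of the designs. The comparison is with the budget $N^*$ of an informed algorithm, which knows the objective up to the deletions, replications and relabelings of Definition 1. The contributions are as follows.

- When the optimal value of each task is known, the proposed multi-task elimination algorithm (MT-ELIM) matches $N^*$ on every problem up to polylogarithmic factors. An explicit formula gives $N^*$ to the same accuracy.
- When the optimal values are unknown, the worst-case price of not knowing the task relation is $\sqrt D$, up to polylogarithmic factors. Both the upper and the lower bound are proved.
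- With known optimal values, the number of tasks enters additively. On an explicit problem, MT-ELIM needs about $K+M$ evaluations, whereas the largest-variance rule with an exchangeable task kernel needs order $KM$.

**Remark 1 (Discussion on related work).** *The closest results concern adaptive queries to the entries of a matrix. Saad et al. (2023) assume totally ordered designs, entries in $[0,1]$ and unit noise. Without knowing the optimal values, they find the best design with $\sum_{x\ne x^*}M/\|f(x^*,\cdot)-f(x,\cdot)\|_2^2$ queries up to logarithms. This bound pays for a new search over tasks for each design. Graf et al. (2025) cluster a matrix with two distinct rows by finding one discriminating column and reusing it. Here the rows are arbitrary, so many tasks may be needed, and the designs may share a linear model.*

*Several ingredients come from elsewhere. Reusing a test that has just succeeded is the killer heuristic of game search (Akl and Newborn, 1977), and is related to online set cover (Streeter and Golovin, 2008). Randomizing the precision of a test is due to Levin (1987). Optimality up to relabeling follows Afshani et al. (2017) and Grossman et al. (2020). Comparison with an instance having two best arms is a known lower-bound device (Simchowitz et al., 2017; Yao et al., 2026). The main new tool is Lemma 5, which limits how quickly an informed algorithm can recognize useful tasks.*

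Section 2 defines the model and the benchmark, and Section 3 presents the algorithm. The main theorems are stated in Section 4. Section 5 contains analytical case studies, and Section 6 concludes. The main proofs are in the appendices.

## 2 Theoretical Foundations

Let $\mathcal X$ be a set of $K\ge2$ designs and let $[M]$ index the tasks. A query $(x,m)$ returns $f(x,m)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known.

Every task $f(\cdot,m)$ belongs to a known linear space $V$ of functions on $\mathcal X$. This space contains the constants and has dimension $D$. For example, $V$ may be spanned by the constants and the columns of a design kernel matrix. No norm bound is imposed. Let $\psi(x)\in\mathbb R^D$ list the values of a basis of $V$ at $x$. The rank, span and independence of designs refer to these vectors. A *problem* is a pair $(V,f)$, and it is *unstructured* if $D=K$.

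**Assumption 1.** *Exactly one design $x^*$ maximizes all tasks simultaneously.*

Individual tasks may have further maximizers. Two conditions are considered.

1. **Known optimal values.** After subtracting them, $f(x^*,m)=0$ for all $m$.
2. **Unknown optimal values.** Nothing is known about $f(x^*,\cdot)$.

The optimal value is zero in all six synthetic examples of Shen et al. (2023) and in their calibration study.

**Definition 1.** *A* variant *of $(V,f)$ is obtained by the following operations:*

- *restrict $V$ and $f$ to a subset of designs containing $x^*$;*
- *replicate every task the same number of times;*
- *relabel the designs, carrying $V$ along, and relabel the tasks;*
- *under condition (2) only, add a constant to each task.*

*An algorithm run on a variant is given the new labels and the new space. The* informed budget $N^*$ *is the least $n$ for which some randomized algorithm, tailored to $(V,f)$, makes at most $n$ evaluations and returns $x^*$ with probability at least $2/3$ on every variant.*

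The information in one evaluation is measured by the *power*
$$p(u)=\min\{1,u^2/\sigma^2\},\qquad a(x,m)=p\big(f(x^*,m)-f(x,m)\big),$$
where $p(u)=\mathbf 1\{u\ne0\}$ if $\sigma=0$. Throughout, $\operatorname{avg}$ denotes a uniform average. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

## 3 Multi-Task Elimination

MT-ELIM maintains a set $A$ of surviving designs and a guess $N$ of the required budget. Put $\Lambda=\lceil C_1\log(KN/\delta)\rceil$ and $\varepsilon_j=\sigma2^{-j}$. Two operations are used on a task $m$ at a *level* $j\ge0$.

- A **test** at $x$ estimates $f(x,m)$ by the mean of $\Lambda4^j$ evaluations. Under condition (1), it *rejects* $x$ if the estimate is below $-\varepsilon_j/2$.
- A **sweep** chooses $2\operatorname{rank}(A)$ designs from $A$, with repeats allowed, to maximize $\det\sum_i\psi(x_i)\psi(x_i)^\top$ on the span of $A$. It evaluates each of them $\Lambda4^j$ times and estimates $f(\cdot,m)$ on $A$ by least squares. It *rejects* the designs whose estimate is more than $\varepsilon_j/2$ below a reference. The reference is $0$ under condition (1) and the largest estimate under condition (2).

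> **Algorithm 1: MT-ELIM**
>
> **Input:** $\mathcal X$, $V$, $M$, $\sigma$, $\delta$. Set $A=\mathcal X$. Set $\omega=1$ under condition (1) and $\omega=\sqrt D$ under condition (2).
>
> **for** stages $N=D,2D,4D,\dots$, **repeat** the following round until the stage has used at least $B_N=C_0\Lambda^7N\omega$ evaluations:
>
> 1. **Step 1:** Choose a screening set $W\subseteq A$ and an integer $k$.
> 2. **Step 2:** Draw a task uniformly, try it, and reuse it if it proves informative.
> 3. Remove from $A$ the designs rejected by the sweeps of this round. If $|A|\le1$, stop and return its element, if any.

The numerical constants $C_0$ and $C_1$ are fixed in Appendix A.1. The two steps are as follows.

**Step 1** selects designs that represent the rank of $A$. Let $L=\log_2(2K)$, and let $k$ be the largest of $1,2,4,\dots$ with $16kL\le\operatorname{rank}(A)$. An *epoch* is a maximal sequence of rounds with the same $k$, and it may extend over several stages. A set $R$ of parked designs is emptied when an epoch begins.

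Extract disjoint independent sets of size $8k$ from $A\setminus R$ for as long as possible, and let $W$ be their union. If $W$ is less than half of $A\setminus R$, add the leftover designs to $R$. Parked designs remain in $A$. Once no admissible $k$ exists, a final epoch uses $k=1$, $R=\emptyset$ and $W=A$.

**Step 2** selects the task. Let $w=k$ under condition (1) and $w=\sqrt k$ under condition (2). Put $J=\lceil\log_4(2N/w)\rceil$ and $J'=\lceil\log_4(2N)\rceil$. Draw $m$ uniformly from $[M]$ and do the following.

- **Blind sweep.** Pick $j\in\{0,\dots,J\}$ with probability $4^{-j}/(2w)$ and sweep at level $j$. With the remaining probability, do nothing.
- **Probe.** Pick $j\in\{0,\dots,J'\}$ with probability $4^{-j}/2$, and otherwise do nothing. Under condition (1), test a uniform design of $W$ at level $j$; the probe *fires* if the design is rejected. Under condition (2), test two independent uniform designs of $W$ at level $j$; the probe *fires* if their estimates differ by more than $\varepsilon_j/2$.
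- **Reuse under condition (1).** If the probe fires, *audit* every level $i\le J$. With $\tau_i=4^ik/(8N(J+1))$, the audit tests $\lceil\Lambda/\tau_i\rceil$ independent uniform designs of $W$ at level $i$. It passes if at least a fraction $\tau_i/4$ are rejected. If some audit passes, sweep at level $i+2$ for the largest passing $i$.
- **Reuse under condition (2).** If the probe fires, sweep at level $\lceil\log_4(N/k)\rceil$.

The two conditions differ in the audit. When the optimal value is known, a small sample shows how many designs a task would reject. When it is unknown, a task that looks flat may still single out $x^*$, and a small sample will miss this.

## 4 Optimality Analysis for Multi-Task Elimination

A nonempty set $S\subseteq\mathcal X\setminus\{x^*\}$ is called *$k$-spread* if the span of $x^*$ and any $k-1$ or fewer designs of $S$ contains at most $|S|/4$ designs of $S$. This forces $k\le\operatorname{rank}(S)$. For an unstructured problem it means $k-1\le|S|/4$.

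For such a set, let $v_m=\operatorname{avg}_{x\in S}a(x,m)$. Let $g_m(\beta)$ be the smallest fraction of $S$ that must be deleted so that the remaining powers $a(x,m)$ sum to at most $\beta|S|$. Thus $v_m$ measures how easily task $m$ is noticed, and $g_m$ measures its use once noticed. Note that $g_m(\beta)>0$ only if $v_m>\beta$. The pair $(S,k)$ is *$N$-hard* if $S$ is $k$-spread and
$$\operatorname{avg}_m v_m\le \frac kN,\qquad \operatorname{avg}_m\big[v_m\,g_m(k/N)\big]\le\frac1N.\tag{1}$$
Let $H$ be the supremum of the $N>0$ for which an $N$-hard pair exists.

**Theorem 1.** *Under Assumption 1, pick $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 returns $x^*$ after at most*

1. *$C\,N^*\log^7(KN^*/\delta)$ evaluations under condition (1);*
2. *$C\sqrt D\,N^*\log^7(KN^*/\delta)$ evaluations under condition (2).*

*Under condition (1), the same bound holds with $H$ in place of $N^*$, and*
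$$cH\le N^*\le CH\log^7(3KH).$$

*Proof.* See Appendix A. □

Theorem 1 applies to every class of problems that is closed under taking variants, because the minimax budget of such a class is at least $N^*$ for each member. Under condition (1), MT-ELIM is therefore minimax optimal up to logarithms for all these classes at once. The next theorem shows that this is impossible under condition (2).

**Theorem 2.** *Under condition (2), fix $\sigma\ge0$, an integer $r\ge2$, and any algorithm. There is an unstructured problem satisfying Assumption 1, with $D=K\le r^2+1$ and $N^*\le Cr^2$, on which the algorithm returns $x^*$ within $cr^3$ evaluations with probability less than $2/3$.*

*Proof.* See Appendix B. □

Since $D\le3N^*$ (Appendix A.5), the bound under condition (2) is also at most $(N^*)^{3/2}$ up to logarithms. Theorem 2 shows that the exponent $3/2$ is sharp.

**Remark 2 (Discussion on the benchmark).** *The informed algorithm knows all values of all tasks, but not which label belongs to which task. Corollary 1 treats an algorithm that knows the labels as well. It must also succeed after designs are deleted, and Section 5.3 shows that no guarantee like Theorem 1 is possible without this requirement.*

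## 5 Analytical Case Studies

### 5.1 Calibration with Many Operating Conditions

Let $N_{\rm lab}$ be defined like $N^*$, except that tasks are neither replicated nor relabeled. Let
$$v_{\min}=\min_{\emptyset\ne S\subseteq\mathcal X\setminus\{x^*\}}\ \max_m\ \operatorname{avg}_{x\in S}a(x,m).$$

**Corollary 1.** *Under Assumption 1 and condition (1),*
$$H\le CN_{\rm lab}+\frac{4M}{v_{\min}},\qquad H\le\frac{4\max\{D,M\}}{v_{\min}}.$$

*Proof.* See Appendix B. □

Suppose that there are $h$ tasks, not known in advance, such that every wrong design loses at least $\Delta>0$ on one of them. Then $v_{\min}\ge p(\Delta)/h$. Up to logarithms, MT-ELIM needs $h(D+M)(1+\sigma^2/\Delta^2)$ evaluations, although the tasks have $DM$ coefficients in total.

### 5.2 Comparison with the Largest-Variance Rule

Take an unstructured problem with $\sigma>0$. Let $f(x,M)=-\sigma$ for $x\ne x^*$, and let all other entries be zero. Then $v_{\min}=1$, so MT-ELIM needs $K+M$ evaluations up to logarithms.

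Now consider the task rule of MT-GPUCB with the identity design kernel. Let the task kernel have unit diagonal and a fixed off-diagonal entry $\varrho\in[0,1)$, and break ties by the smallest index. Suppose a design has been evaluated $n_m$ times on task $m$. Its posterior precision matrix is $\operatorname{diag}(d_m)-\gamma\mathbf 1\mathbf 1^\top$, where $d_m=(1-\varrho)^{-1}+n_m/\sigma^2$ and $\gamma\ge0$. By the Sherman–Morrison formula, the posterior variances are $1/d_m+\gamma'/d_m^2$ for some $\gamma'\ge0$.

The rule therefore visits the tasks cyclically at each design. In $n$ evaluations, at most $n/M$ designs reach task $M$. For a uniformly placed $x^*$, the success probability is at most $(n/M+1)/K$, however the designs and the final answer are chosen. Hence order $KM$ evaluations are needed.

### 5.3 Necessity of the Common Maximizer and of Deletion

In both examples, $\lambda$ is so large that multiples of $\lambda$ are read correctly with high probability.

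*Without a common maximizer*, let the goal be the design with the larger task average. Take two designs with $f(2,m)=0$. Let $f(1,m)=\lambda$ on a fraction $2/3\pm\epsilon$ of the tasks and $f(1,m)=-2\lambda$ on the others. An informed algorithm needs two evaluations, since one difference reveals which design is which. An algorithm that handles both signs, on heavily replicated and randomly relabeled tasks, must distinguish coins of bias $2/3\pm\epsilon$. This takes order $\epsilon^{-2}$ evaluations.

*Without deletion*, take three unstructured designs under condition (1), with $\sigma>0$. Let $f(x_1,m)=-\lambda m$ and $f(x_2,m)=-\sigma M^{-1/2}\mathbf 1\{m=\theta\}$. An algorithm that knows $\theta$ can use $x_1$ to locate task $\theta$ and then compare $x_2$ with $x^*$, in $O(M)$ evaluations. Now let $\theta$ and the order of $x_2$ and $x^*$ be uniformly random. In the problem where both rows are zero, each query has mean power at most $M^{-2}$ against the true problem. By Lemma 4 below, an algorithm that does not know $\theta$ needs order $M^2$ evaluations.

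## 6 Conclusion

For finite problems with a unique common maximizer and a linear design model, this paper determines the price of not knowing how the tasks are related. Relative to the informed budget of Definition 1, the price is at most polylogarithmic when the optimal values are known. When they are unknown, it is $\sqrt D$ in the worst case, up to logarithms.

Three questions remain. First, the design kernel is used only through its linear span, so the decay of its eigenvalues is not exploited. Second, the results concern the number of evaluations rather than optimal cumulative regret. Third, the constants and logarithmic factors have not been optimized, and no numerical study is reported.

## A Proof of Theorem 1

Condition (2) needs its own notion of hardness. For a $k$-spread set $S$, let $\mu_m$ be the lower median of $f(\cdot,m)$ on $S$, and put
$$b(x,m)=p\big(f(x,m)-\mu_m\big),\qquad u_m=\operatorname{avg}_{x\in S}b(x,m).$$
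Let $F_m$ be the fraction of $S$ with $a(x,m)\ge k/N$. Under condition (2), the pair $(S,k)$ is called *$N$-hard* if
$$\operatorname{avg}_m v_m\le\frac{\sqrt k}N,\qquad \operatorname{avg}_m[u_mF_m]\le\frac1N,\tag{2}$$
and $H$ denotes the corresponding supremum. In both cases $H$ is finite by Assumption 1. Write $\beta=k/N$, $\bar v=\operatorname{avg}_m v_m$ and $g_m=g_m(\beta)$.

Section A.1 bounds the cost of the algorithm in terms of $H$. Sections A.2–A.4 prove $N^*\ge cH$, and Section A.5 combines the two.

### A.1 Upper Bound under Conditions (1) and (2)

The first lemma is the exchange argument of Fedorov (1972).

**Lemma 1.** *Every estimate of a sweep at level $j$ is Gaussian and unbiased, with variance at most $\sigma^2/(\Lambda4^j)$.*

*Proof.* Let $\rho=\operatorname{rank}(A)$ and let $G=\sum_{i\le2\rho}\psi_i\psi_i^\top$ be the maximizing matrix. For $x\in A$, put $z=\psi(x)^\top G^{-1}\psi(x)$. Replacing $\psi_i$ by $\psi(x)$ multiplies the determinant by
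$$(1+z)(1-\psi_i^\top G^{-1}\psi_i)+(\psi(x)^\top G^{-1}\psi_i)^2\le1.$$
Summing over $i$ gives $(1+z)\rho+z\le2\rho$, so $z\le1$. The variance of the estimate is $z\sigma^2/(\Lambda4^j)$. □

Call an estimate at level $j$ *inaccurate* if its error exceeds $\varepsilon_j/8$. Given the past, this has probability at most $2e^{-\Lambda/128}$. Accurate estimates have the following consequences.

- A sweep at level $j$ never rejects $x^*$, and it rejects every $x\in A$ with $a(x,m)\ge4^{-j}$.
- A test under condition (1) rejects $x$ if $a(x,m)\ge4^{-j}$, and only if $a(x,m)\ge4^{-j-2}$.
- A probe of $x,x'$ under condition (2) fires if $p(f(x,m)-f(x',m))\ge4^{-j}$, and only if this power is at least $4^{-j-2}$.

Call an audit at level $i$ *inaccurate* if it violates one of two requirements.

- It passes whenever at least a fraction $\tau_i/2$ of $W$ has $a(x,m)\ge4^{-i}$.
- It fails whenever less than a fraction $\tau_i/8$ of $W$ has $a(x,m)\ge4^{-i-2}$.

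With accurate estimates, the multiplicative Chernoff bounds show that an audit is inaccurate with probability at most $2e^{-\Lambda/24}$.

The next two lemmas concern the *corrected run*, in which inaccurate estimates are replaced by true values and inaccurate audit verdicts are reversed. In this run $x^*\in A$ always. In each round, put $S=W\setminus\{x^*\}$ and let $q$ be the fraction of $S$ that the round removes.

**Lemma 2.** *In every round, $|S|\ge|W|/2>0$, the set $S$ is $k$-spread, and $\operatorname{rank}(A)\le32kL$. The sum of $q$ over all rounds is at most $CL^2$.*

*Proof.* Consider an epoch other than the final one. Each parking operation adds a set of rank less than $8k$ to $R$ and at least halves $|A\setminus R|$. There are at most $L$ such operations, so $\operatorname{rank}(R)\le8kL\le\operatorname{rank}(A)/2$. Hence $A\setminus R$ has rank at least $8k$, and $|W|\ge8$. A subspace of dimension $k$ contains at most $k$ designs of each extracted set. It thus contains at most $|W|/8\le|S|/4$ designs of $S$.

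In the final epoch, $|W|\ge2$. Since $V$ contains the constants, a design in the span of $x^*$ has the same feature vector as $x^*$. By Assumption 1 it equals $x^*$, so $S$ is $1$-spread. The rank bound follows from the choice of $k$.

After Step 1, $|S|\ge|A\setminus R|/4$. The fractions successively removed from a shrinking set of size at most $K$ sum to at most $1+\log K$. Each epoch therefore contributes at most $4(1+\log K)$, and there are at most $L$ epochs. □

**Lemma 3.** *There is a numerical constant $C_2$ such that, with $\Gamma=C_2\Lambda^4N\omega$, every round costs at most $\Gamma$ evaluations. If $N>H$, then conditionally on the past,*
$$\mathbb E[\text{cost of the round}]\le\Gamma\,\mathbb E q.$$

*Proof.* For $z\in[0,1]$ and any integer $\ell\ge0$,
$$\sum_{j=0}^\ell4^{-j}\mathbf 1\{z\ge4^{-j}\}\ge\frac{z-4^{-\ell}}4,\qquad \sum_{j\ge0}4^{-j}\mathbf 1\{z\ge4^{-j-2}\}\le22z.\tag{3}$$

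*Progress.* By (3), the blind sweep alone gives
$$\mathbb Eq\ge\frac{\bar v-w/(2N)}{8w}.\tag{4}$$
Since $N>H$, the pair $(S,k)$ is not $N$-hard. If $\bar v>w/N$, then (4) gives $\mathbb Eq\ge1/(16N)$. Otherwise the second inequality in (1) or (2) fails.

Under condition (1), fix $m$ with $g_m>0$, so that $v_m>\beta\ge1/N$. By (3) and Lemma 2, the probe fires with probability at least $(v_m-1/(2N))/16\ge v_m/32$.

Let $\pi_i$ be the fraction of $S$ with $a(x,m)\ge4^{-i}$, and let $i^*$ be the largest $i\le J$ with $\pi_i\ge\tau_i$. Delete the designs counted by $\pi_{i^*}$. The remaining powers, summed and divided by $|S|$, are at most
$$\sum_{i^*<i\le J}\tau_i4^{1-i}+4^{-J}\le\beta/2+\beta/2=\beta.$$
The same computation shows that $i^*$ exists, since otherwise $v_m\le\beta$. Hence $\pi_{i^*}\ge g_m$. The audit at level $i^*$ passes, and the sweep that follows removes at least a fraction $g_m$ of $S$. Therefore $\mathbb Eq\ge\operatorname{avg}_m[v_mg_m]/32>1/(32N)$.

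Under condition (2), suppose the first probed design is $x\in S$. With probability at least $1/4$, the second lies in $S$ and weakly on the opposite side of $\mu_m$. The power of their difference is then at least $b(x,m)$. By (3), the probe fires with probability at least $(u_m-1/(2N))/64$. The sweep that follows removes at least a fraction $F_m$ of $S$. Therefore $\mathbb Eq\ge(\operatorname{avg}_m[u_mF_m]-1/(2N))/64>1/(128N)$.

Combining these cases with (4) gives
$$\mathbb Eq\ge\frac1{128N},\qquad \bar v\le72\,w\,\mathbb Eq.\tag{5}$$

*Cost.* The quantities $L$, $J+1$ and $J'+1$ are at most $C\Lambda$. By Lemma 2, a sweep at level $j$ costs at most $C\Lambda^2k4^j$. The blind sweep and the probe together have expected cost at most $C\Lambda^3k/w\le C\Lambda^3\omega$.

Because all gaps to $x^*$ are nonnegative, $p(f(x,m)-f(x',m))\le a(x,m)+a(x',m)$. By (3), the probe therefore fires with probability at most $22\bar v$ under either condition.

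Under condition (1), all audits together cost at most $C\Lambda^4N/k$. If a sweep follows a passing audit at level $i$, then $q\ge\tau_i/8$, so that sweep costs at most $C\Lambda^3Nq$. The expected cost of the round is at most
$$C\big(\Lambda^3+\bar v\Lambda^4N/k+\Lambda^3N\,\mathbb Eq\big).$$
Under condition (2), the reuse sweep costs at most $C\Lambda^2N$, and the expected cost is at most $C(\Lambda^3\omega+\bar v\Lambda^2N)$. By (5), both expressions are at most $\Gamma\,\mathbb Eq$.

Finally, the worst-case bound follows for every $N$ from the costs above, together with $4^J\le8N/w$ and $4^{J'}\le8N$. □

Now let $N_0$ be the first stage with $N_0>H$, so that $N_0\le\max\{D,2H\}$. Imagine that this stage continues indefinitely. By Lemmas 2 and 3, the expected remaining cost from the start of any round is at most $C\Gamma\Lambda^2$. By Markov's inequality, a block of complete rounds costing at most $2C\Gamma\Lambda^2+\Gamma$ finishes the run with conditional probability at least $1/2$.

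After $\lceil\log_2(2/\delta)\rceil\le C\Lambda$ blocks, the corrected run has returned $x^*$ with probability at least $1-\delta/2$. These blocks fit within $B_{N_0}$ for a numerical constant $C_0\ge C_2$ that does not depend on $C_1\ge1$.

Stage $N$ uses at most $2B_N$ evaluations. It thus produces at most $2KB_N$ estimates and $2B_N$ audits. The probability of an inaccuracy in the stage is at most $8KB_Ne^{-\Lambda/128}$, which is at most $\delta/(4N)$ when $C_1$ is large enough. Summing over stages, the real and corrected runs agree with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$, Algorithm 1 returns $x^*$ within
$$4B_{N_0}\le C\omega N_0\log^7(KN_0/\delta),\qquad N_0\le\max\{D,2H\},\tag{6}$$
evaluations.

### A.2 Two Change-of-Measure Lemmas

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and is at most the Kullback–Leibler divergence, and the total variation distance is at most $d_H$. For a statistic $U\in[0,1]$, the pointwise bound $dQ\le2\,dP+2(\sqrt{dP}-\sqrt{dQ})^2$ gives
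$$\mathbb E_QU\le2\mathbb E_PU+2d_H^2(P,Q).\tag{7}$$
The next lemma is a Gaussian form of the subadditivity of Hellinger distance (compare Jayram, 2009).

**Lemma 4.** *Let $P$ and $Q$ be the laws of the transcript of a finite-budget algorithm on two fixed tables of means. Assign to a query the power $p(u)$, where $u$ is the difference of the tables at that entry, and let $\Pi$ be the total power of the run.*

*(i) Let $\eta\in(0,1]$. Halt the run when it has chosen, but not yet made, a query that brings the total power to at least $\eta$. The halted laws have Kullback–Leibler divergence at most $\frac12\mathbb E_P\min\{\eta,\Pi\}$.*

*(ii) $d_H^2(P,Q)\le5\,\mathbb E_P\min\{1,\Pi\}$.*

*Proof.* Every executed query of the halted run has power below one, so its divergence is half its power. The chain rule gives (i).

For (ii), take $\eta=1$. Let $E$ be the event of halting and let $e$ be the squared Hellinger distance between the halted laws. Outside $E$, the halted transcript is the full transcript. By (7),
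$$d_H^2(P,Q)\le e+P(E)+Q(E)\le3e+3P(E)\le\tfrac92\,\mathbb E_P\min\{1,\Pi\}.\qquad\square$$

Now fix rows $y_i:[M]\to\mathbb R$ and put $\alpha_i(m)=p(y_i(m))$. Give each task label $z$ an independent uniform *type* $T_z\in[M]$, so that a query $(i,z)$ has mean $y_i(T_z)$. The following lemma replaces the true type of a task by an independent one.

**Lemma 5.** *Let $h:[M]\to[0,1]$ have average $\bar h$, and let $\kappa>0$. Suppose that for every row $i$,*
$$\operatorname{avg}_m\alpha_i(m)\le\kappa,\qquad \operatorname{avg}_m[h(m)\alpha_i(m)]\le\kappa_h.$$
*Consider an algorithm with at most $n$ evaluations, and let $U_z(m)\in[0,h(m)]$ be functions of its transcript. Then*
$$\mathbb E\sum_zU_z(T_z)\le2\,\mathbb E\sum_z\operatorname{avg}_mU_z(m)+Cn(\kappa_h+\kappa\bar h).\tag{8}$$
*In particular, if $\Pi_z$ is the sum of $\alpha_i(T_z)$ over all queries $(i,z)$ of the run, then*
$$\mathbb E\sum_zh(T_z)\min\{1,\Pi_z\}\le Cn(\kappa_h+\kappa\bar h).\tag{9}$$

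*Proof.* Fix $z$ and let $n_z$ be the number of queries to it. Let $P_m$ be the law of the transcript given $T_z=m$, and let $P=\operatorname{avg}_mP_m$. By (7),
$$\mathbb E_{P_m}U_z(m)\le2\mathbb E_PU_z(m)+2h(m)\,d_H^2(P_m,P).$$
Since $\sum_zn_z\le n$, inequality (8) follows once it is shown that
$$\operatorname{avg}_m\big[h(m)\,d_H^2(P_m,P)\big]\le C(\kappa_h+\kappa\bar h)\,\mathbb E_Pn_z.\tag{10}$$

The laws $P_m$ and $P$ agree on the event $n_z=0$, so $d_H^2(P_m,P)\le2\mathbb E_Pn_z$. This proves (10) when $\kappa>1/40$.

Otherwise, put $n_0=\lfloor1/(20\kappa)\rfloor\ge1/(40\kappa)$. Let $P_0$ be the law when all entries of task $z$ are zero, and put $\nu=\mathbb E_{P_0}\min\{n_z,n_0\}$. Below, Lemma 4(ii) is applied with expectation under $P_0$ and conditionally on the other types. The conditioning is then removed by convexity.

First halt the algorithm after its $n_0$-th query to $z$. On average over $m$, the halted versions of $P_0$ and $P_m$ have squared Hellinger distance at most $5\kappa\nu$. Applying (7) to $\min\{n_z,n_0\}/n_0$ gives
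$$\nu\le2\mathbb E_Pn_z+10\kappa n_0\nu\le2\mathbb E_Pn_z+\nu/2.$$
Thus $\nu\le4\mathbb E_Pn_z$.

Next consider the full run. Its total power on task $z$, truncated at one, is at most the power of the first $n_0$ queries to $z$ plus $\min\{n_z,n_0\}/n_0$. Hence $e_m=d_H^2(P_m,P_0)$ satisfies
$$\operatorname{avg}_me_m\le205\kappa\nu,\qquad \operatorname{avg}_m[h(m)e_m]\le5(\kappa_h+40\kappa\bar h)\nu.$$
The triangle inequality and convexity give $d_H^2(P_m,P)\le2e_m+2\operatorname{avg}_{m'}e_{m'}$. This proves (10).

For (9), take $U_z(m)=h(m)\min\{1,\sum\alpha_i(m)\}$, where the sum runs over the queries $(i,z)$. Its average over $m$ is at most $\kappa_hn_z$. □

### A.3 Lower Bound under Condition (1)

**A random variant.** The following construction is used under both conditions. Let $S$ be $k$-spread and let $S'\subseteq S$ satisfy $|S'|\ge|S|/2$. Draw a $k$-tuple from $S'$ uniformly among those that are linearly independent together with $x^*$. Such tuples exist because $S$ is $k$-spread. For the same reason:

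> (★) Given any $k-1$ members of the tuple, the remaining member is uniform on a subset of $S'$ of size at least $|S|/4$.

Place these designs and $x^*$ in $k+1$ positions uniformly at random. The restriction of $V$ consists of all functions on these positions, so it reveals nothing.

Replicate the tasks $\ell$ times and relabel them uniformly. An algorithm with budget $n$ touches at most $n$ tasks. Their types can be coupled with independent uniform types except with probability $n^2/(M\ell)$. Since $\ell$ is arbitrary, it suffices to bound the success probability when the types $T_z$ are independent.

Let $P$ be the resulting law. Let $I$ be the position of $x^*$, let $I'$ be a uniform other position, and let $Z$ be the design at $I'$. With $n_1=100n/k$, Markov's inequality gives
$$P(\text{row }I'\text{ receives more than }n_1\text{ queries})\le0.01.\tag{11}$$

**Lemma 6.** *Under condition (1), $N^*\ge cH$.*

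*Proof.* Let $(S,k)$ be $N$-hard and put $\xi=n/N$. Let $S'$ consist of the $x\in S$ with
$$\operatorname{avg}_ma(x,m)\le4\beta,\qquad \operatorname{avg}_m[g_ma(x,m)]\le4/N.$$
By (1) and Markov's inequality, $|S'|\ge|S|/2$. Since $g_m>0$ only if $v_m>\beta$, the hardness conditions also give $\beta\operatorname{avg}_mg_m\le1/N$. Apply (9) with $h=1$ and with $h=g$. Whenever every row is zero or belongs to $S'$,
$$\mathbb E\sum_z\min\{1,\Pi_z\}\le Ck\xi,\qquad \mathbb E\sum_zg_{T_z}\min\{1,\Pi_z\}\le C\xi.\tag{12}$$

Let $Q$ be the law obtained by replacing row $I'$ with zeros. Under $Q$, the positions $I$ and $I'$ are exchangeable given the transcript. The algorithm therefore returns $I$ with probability at most $1/2$.

Put $\eta=1/25$. Halt the run when it chooses a query that would exceed $n_1$ queries in row $I'$, or would bring the sum of $a(Z,T_z)$ over the queries in that row to at least $\eta$. By Lemma 4(i) and Pinsker's inequality, the halted laws are within total variation $0.1$ for every value of the hidden variables.

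Call a query $(I',z)$ *early* if the previous queries to task $z$ in other rows have total power below one, and *late* otherwise. Consider the first $\lfloor n_1\rfloor$ queries that the halted run chooses in row $I'$, including a final unexecuted one if it is among them. Let $Y_e$ and $Y_l$ be the sums of $a(Z,T_z)$ over the early and the late ones. Halting because of power forces $Y_e\ge\eta/2$ or $Y_l\ge\eta/2$. Transfer from $P$ to $Q$ the event that $Y_l\ge\eta/2$ or the run returns $I$ without halting. With (11), this gives
$$P(\text{success})\le0.01+P(Y_e\ge\eta/2)+Q(Y_l\ge\eta/2)+0.5+0.1.\tag{13}$$

*Early queries.* Under $P$, an early query of the halted run is chosen while its task has accumulated total power below two. In the full run, the queries to $z$ with this property have total power at most $3\min\{1,\Pi_z\}$. This set of queries does not depend on $I'$, which is uniform among $k$ rows. By (12),
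$$\mathbb E_PY_e\le\frac3k\,\mathbb E_P\sum_z\min\{1,\Pi_z\}\le C\xi.$$

*Late queries.* In the full run under $Q$, let $s_z$ count the queries to task $z$ among the first $\lfloor n_1\rfloor$ queries in row $I'$. Then
$$\min\{1,Y_l\}\le\sum_z\mathbf 1\{\Pi_z\ge1\}\min\{1,s_za(Z,T_z)\}.$$
Given the positions and the other rows, $Z$ is independent of this run and of the types. The definition of $g_m$ gives $\operatorname{avg}_{x\in S}\min\{1,s\,a(x,m)\}\le g_m+\beta s$ for all $s\ge0$. By (★) and (12),
$$\mathbb E_Q\min\{1,Y_l\}\le4\beta n_1+4\,\mathbb E_Q\sum_zg_{T_z}\min\{1,\Pi_z\}\le C\xi.$$

Markov's inequality and (13) now give $P(\text{success})\le0.61+C\xi$. A success probability of $2/3$ requires $n\ge cN$. □

### A.4 Lower Bound under Condition (2)

**Lemma 7.** *Under condition (2), $N^*\ge cH$.*

*Proof.* Let $(S,k)$ satisfy (2) and put $\xi=n/N$. Subtract $\mu_m$ from task $m$, as Definition 1 allows. Put
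$$\phi_m(s)=\operatorname{avg}_{x\in S}\min\{1,s\,a(x,m)\}\le\beta s+\min\{F_m,sv_m\}.\tag{14}$$
The inequality follows by separating the designs with $a(x,m)<\beta$.

At least half of $S$ has $a(x,m)\ge b(x^*,m)$. Also $b(x,m)\le\max\{a(x,m),b(x^*,m)\}$, because $f(x,m)$ and $\mu_m$ are both at most $f(x^*,m)$. Hence
$$\min\{1,s\,b(x^*,m)\}\le2\phi_m(s),\qquad \operatorname{avg}_{x\in S}\min\{1,s\,b(x,m)\}\le3\phi_m(s).\tag{15}$$
In particular, $u_m\le3v_m$. Let $S'$ consist of the $x\in S$ with
$$\operatorname{avg}_mb(x,m)\le12\sqrt k/N,\qquad \operatorname{avg}_m[F_mb(x,m)]\le4/N.$$
By Markov's inequality, $|S'|\ge|S|/2$.

Use the random variant of Section A.3, and let $Q$ replace both rows $I$ and $I'$ with zeros. Halt the run before either row exceeds $n_1$ queries. Let $s_z$ count the queries of the halted run to task $z$ in these two rows, so that $\sum_zs_z\le2n_1$.

Apply (8) under $Q$, conditionally on the positions and the rows, with
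$$h(m)=F_m,\qquad U_z(m)=\min\{F_m,s_zv_m\},\qquad \kappa=12\sqrt k/N,\qquad \kappa_h=4/N.$$
Here $\bar h\le\bar v/\beta\le1/\sqrt k$, so $\kappa\bar h\le12/N$. Together with (14), this yields
$$\mathbb E_Q\sum_z\phi_{T_z}(s_z)\le2\beta n_1+4n_1\bar v+C\xi\le C\xi.$$
By Lemma 4(ii), (★) and (15), the squared Hellinger distance between the halted laws, averaged over the hidden variables, is at most
$$5\,(2+4\cdot3)\,\mathbb E_Q\sum_z\phi_{T_z}(s_z)\le C\xi.$$

Let $E$ be the event that the halted run returns $I$ or halts because of row $I$. The corresponding event for $I'$ is disjoint from $E$ and equally likely under $Q$, so $Q(E)\le1/2$. Success implies $E$ or the event in (11). Hence $P(\text{success})\le0.51+C\sqrt\xi$, which requires $n\ge cN$. □

### A.5 Completion of the Proof

Take $D$ independent designs that include $x^*$, and relabel them uniformly. Each newly touched position holds a uniform remaining design, so $n$ evaluations succeed with probability at most $(n+1)/D$. Since $D\ge2$, this gives $N^*\ge D/3$. Lemmas 6 and 7 now show that $N_0\le CN^*$ in (6). This proves both evaluation bounds.

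Under condition (1), let $S$ be the $D-1$ suboptimal designs just chosen and let $k=\lceil(D-1)/4\rceil$. This pair is $k$-hard, because $g_m(1)=0$. Thus $H\ge\max\{1,D/8\}$ and $N_0\le8H$, which gives the bound in terms of $H$.

Passing to a variant does not increase $K$ or $H$. Running Algorithm 1 with $\delta=1/3$ on each variant therefore gives $N^*\le CH\log^7(3KH)$. □

## B Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take $x^*$ and $r^2$ other designs, divided into $r$ blocks of size $r$. The tasks are the pairs $(u,v)\in[r]^2$. For $\theta\in[r]$, define
$$f_\theta(x^*,(u,v))=\lambda(r+1)\mathbf 1\{u=\theta\},\qquad f_\theta(x,(u,v))=-\lambda u\,\mathbf 1\{x\in\text{block }v\}\quad(x\ne x^*).$$
Choose $\lambda$ so large that $Cr^2$ noise terms are all below $\lambda/4$ in absolute value with probability $0.99$. On this event, differences within a task are read exactly.

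*The informed budget is at most $Cr^2$.* Consider a variant with $s\ge1$ suboptimal designs. On a task with $u=\theta$, the design $x^*$ exceeds all others by at least $\lambda(r+1)$. On every other task, no difference exceeds $\lambda r$. If $s\le2r$, it therefore suffices to evaluate all designs on $Cr$ random tasks.

If $s>2r$, repeatedly evaluate two random designs on a random task. With probability at least $1/4$, both designs are suboptimal and lie in different blocks. Their absolute difference thus equals $\lambda\theta$ with probability at least $1/(4r^2)$. Only tasks with $u=\theta$ can produce this difference. After $Cr^2$ attempts such a task has been found with probability $0.99$, and evaluating all designs on it reveals $x^*$.

*Every single algorithm needs $cr^3$ evaluations.* It suffices to treat noiseless observations, because an algorithm can add the noise itself. Draw $\theta$ uniformly. Keep $x^*$ and $k=\lceil r^2/2\rceil$ random other designs, in random positions. Define $I$, $I'$, $Z$, $n_1$, the law $Q$ and the halted run as in Lemma 7.

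Given the positions and the other rows, the run under $Q$ is independent of $\theta$ and $Z$. The true entry at a query in row $I$ is nonzero with probability $1/r$. The true entry at a query in row $I'$ is nonzero with probability at most $2/r$, since $Z$ is uniform on at least $r^2/2$ designs.

The two halted runs thus coincide except with probability $3n_1/r\le600n/r^3$. As in Lemma 7, the success probability is at most $0.51+600n/r^3$, which is below $2/3$ for $n\le cr^3$. Some variant of some $f_\theta$ has success probability no larger than this average. Its own variants are variants of $f_\theta$, so its informed budget is at most $Cr^2$. □

*Proof of Corollary 1.* Let $(S,k)$ satisfy (1), and put $\beta'=\max\{k,2M\}/N\ge\beta$. For every task with $v_m>\beta'$, delete a fraction $g_m$ of $S$ as in the definition of $g_m$. The total fraction deleted is at most
$$\frac1{\beta'}\sum_mv_mg_m\le\frac M{N\beta'}\le\frac12.$$
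The remaining set $S'$ satisfies $\sum_{x\in S'}a(x,m)\le\beta'|S|$ for every $m$. Hence $v_{\min}\le2\beta'$, that is,
$$N\le\frac{2\max\{k,2M\}}{v_{\min}}.$$
Since $k\le D$, this proves the second inequality. It also proves the first when $k<2M$.

If $k\ge2M$, then $\beta'=\beta$. Use the random variant of Section A.3 with this $S'$, leaving the tasks unchanged. Let $Q$ replace row $I'$ with zeros, and halt before that row exceeds $n_1$ queries. By (★), each query in row $I'$ has mean power at most $4\beta$ under $Q$. Lemma 4(ii) bounds the average squared Hellinger distance between the halted laws by $20\beta n_1=2000n/N$. With (11), the success probability is at most $0.51+C\sqrt{n/N}$. Therefore $N\le CN_{\rm lab}$. □
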